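# WELL-CONDITIONED WORKING SETS FOR LINEAR INEQUALITY-CONSTRAINED MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active-set methods allow constraints to be violated by a tolerance $\delta$, partly in the hope of keeping the working-set matrix well conditioned. We study how much conditioning this can guarantee, in exact arithmetic, when the constraint normals have unit length and the feasible region is bounded. Given also an optimality tolerance $\epsilon>0$, a method is described whose working-set matrices all have smallest singular value at least of order $\delta\sqrt\epsilon$ for a smooth convex objective, and $\delta\epsilon$ for a general smooth objective. The constants depend only on the radius of the relaxed region and a bound on the gradient. When $\epsilon$ is a fixed power of $\delta$, the first order is best possible even for linear programs, and the exponent in the second cannot be improved uniformly in the dimension. For $\epsilon=0$, with $n$ variables and $m$ constraints, order $(\delta/\log m)^{(n+1)/2}$ can be guaranteed, whereas for even $n\ge4$ some linear programs permit no more than order $\delta^{(n+2)/4}$.

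**Key words.** linear inequality constraints, active-set method, working set, feasibility tolerance, condition number, near degeneracy

**AMS subject classifications.** 65F35, 65K05, 90C05, 90C30

## 1. Introduction

We are concerned with active-set methods for the problem

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)\qquad\text{subject to}\quad Ax\ge b,\tag{1.1}
$$

where $A$ has $m$ rows. Such a method treats a *working set* of constraints as equalities, and its accuracy depends on the conditioning of the corresponding rows. In discussing their Newton method, Forsgren and Murray [7, sections 2 and 6] argue that a feasibility tolerance is needed even in the absence of degeneracy. It creates a choice of working sets, so that nearly dependent constraints can be left out. They give no bound, and we ask what this freedom can guarantee when nothing is known about the conditioning of $A$.

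The answer depends on whether stationarity is also relaxed, and on whether $f$ is convex. Let $\delta$ and $\epsilon$ be the feasibility and optimality tolerances. For rows of unit length and a bounded feasible region, we obtain the following orders for the smallest singular value of the working-set matrix.

| Case | Achievable for all working sets of a run | Upper bound for every admissible final working set in an example |
|---|---|---|
| $f$ convex, $\epsilon>0$ | $\delta\epsilon^{1/2}$ | $\delta\epsilon^{1/2}$ |
| $f$ general, $\epsilon>0$ | $\delta\epsilon$ | $\delta\epsilon^{1-2/n}$ |
| $\epsilon=0$ | $(\delta/\log m)^{(n+1)/2}$ | $\delta^{(n+2)/4}$ |

The first two guarantees are independent of $m$ and $n$. The other constants may depend on $n$. The examples have even $n\ge4$ and tolerances in the ranges given in Theorem 6.3, and they apply to every algorithm. For a Lipschitz continuous Hessian, we also reach approximate second-order conditions with a polynomial bound on the conditioning.

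The use of tolerances to obtain larger pivots goes back to Harris [12] and was developed by Gill et al. [9]. Large pivots alone do not bound the condition number. Rank-revealing factorizations, see, e.g., Gu and Eisenstat [11], select well-conditioned rows, but without regard to feasibility or the signs of multipliers. Condition bounds for linear programs with randomly perturbed $A$ are given by Spielman and Teng [15] and Dunagan, Spielman, and Teng [4]. Regularization, see, e.g., Friedlander and Orban [8], modifies the linear systems instead. Dadush and Hähnle [3] and Eisenbrand and Vempala [5] take the conditioning of the bases as a parameter. Closest in its setting is the work of Bach et al. [1], who keep $A$ fixed and use both tolerances, with random right-hand sides in the spirit of Kelner and Spielman [13], to bound the number of simplex pivots. We know of no earlier determination of the conditioning that the tolerances can ensure.

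## 2. Notation and assumptions

The $i$th row of $A$ is $a_i^T$, the vector of ones is $e$, and $\|\cdot\|$ is the Euclidean norm. For an index set $W$, the corresponding rows of $A$ form $A_W$, and subvectors are denoted similarly. Let

$$
\sigma(W)=\min_{\|w\|=1}\|A_W^Tw\|,\qquad \sigma(\emptyset)=\infty .
$$

Removing indices cannot reduce $\sigma(W)$. If $0<\sigma(W)<\infty$, then $A_W$ has full row rank and its condition number lies between $1/\sigma(W)$ and $\sqrt n/\sigma(W)$. We write $\mathcal F_t=\{x:Ax\ge b-te\}$.

A tolerance $\delta>0$ is given, and we assume the following.

**A1.** $f\in C^2(\mathbb R^n)$.

**A2.** $\|a_i\|=1$ for every $i$.

**A3.** A point $x_0\in\mathcal F_0$ is given, and $\|x-x_0\|\le R$ for all $x\in\mathcal F_\delta$.

We fix $G>0$ and $L\ge G/R$ such that $\|\nabla f\|\le G$ and $\|\nabla^2f\|\le L$ on $\mathcal F_\delta$, and we take $0\le\epsilon\le G$. Neither nondegeneracy nor an interior point of $\mathcal F_0$ is required. All subproblems are assumed to be solved exactly.

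A pair $(x,W)$ is called *$(\delta,\epsilon)$-stationary* if $\sigma(W)>0$ and, for some $\pi_W\ge0$,

$$
x\in\mathcal F_\delta,\qquad A_Wx\le b_W+\delta e,\qquad \|\nabla f(x)-A_W^T\pi_W\|\le\epsilon .\tag{2.1}
$$

A customary stopping test asks for a reduced gradient of norm at most $\epsilon'$ and least-squares multipliers no smaller than $-\epsilon'$. It implies the last condition with $\epsilon=(n+1)\epsilon'$.

## 3. Definition of the algorithm

The algorithm gives each constraint a share of the tolerance that *decreases* as its multiplier grows. This adds a concave term to the dual objective, opposite in sign to the usual dual regularization. Along a near dependency the concave term dominates, and a constraint can then be deleted without loss of progress.

The underlying iteration is of the dual type of Goldfarb and Idnani [10]. The fact that a concave penalty forces the columns selected at a local minimizer to be well conditioned is familiar in sparse regression; see Zhang [17] and Fan and Lv [6].

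### 3.1. The dual procedure

The data are a function $q\in C^1(\mathbb R^n)$ that is strongly convex with modulus $\mu>0$, a vector $\ell\in\mathbb R^m$, and positive numbers $\rho$ and $\Lambda$. Set $\tau=\rho/\Lambda$ and $\bar\sigma=\sqrt{\mu\tau}$, and define

$$
\phi(\pi)=\max_x\{\pi^T(Ax-\ell)-q(x)\}-\tfrac12\tau\|\pi\|^2 .
$$

If $x(\pi)$ denotes the maximizer, then $\nabla\phi(\pi)=Ax(\pi)-\ell-\tau\pi$. The conjugate of a $\mu$-strongly convex function has a $(1/\mu)$-Lipschitz gradient [14, Proposition 12.60]. Therefore

$$
\phi(\pi+w)\le\phi(\pi)+\nabla\phi(\pi)^Tw+\frac{\|A^Tw\|^2-\bar\sigma^2\|w\|^2}{2\mu}.\tag{3.1}
$$

The procedure starts with $\pi=0$ and $W=\emptyset$.

**S1.** Let $y$ minimize $q$ subject to $A_Wy=\ell_W+\tau\pi_W$. Let $\hat\pi$, supported on $W$, satisfy $\nabla q(y)=A^T\hat\pi$. If $\hat\pi\ge0$, set $\pi=\hat\pi$ and go to S2. Otherwise, move $\pi$ towards $\hat\pi$ as far as $\pi\ge0$ allows, delete a blocking index from $W$, and repeat S1.

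**S2.** If $Ay\ge\ell-\rho e$, return $(y,W,\pi)$. Otherwise, choose $j$ with $a_j^Ty<\ell_j-\rho$, increase $\pi_j$ by $\mu\rho$, and form the trial set $T=W\cup\{j\}$.

**S3.** While $\sigma(T)<\bar\sigma$, choose $w\ne0$, supported on $T$, with $\|A^Tw\|\le\bar\sigma\|w\|$ and $\nabla\phi(\pi)^Tw\le0$; move $\pi$ along $w$ as far as $\pi\ge0$ allows; and delete a blocking index from $T$. When $\sigma(T)\ge\bar\sigma$, set $W=T$ and go to S1.

Step S3 is Carathéodory's reduction with an approximate null vector. A trial set may be singular, but it is never imposed as a set of equalities. The *working sets* are those used in S1, and they satisfy $\sigma(W)\ge\bar\sigma$ by construction. What must be shown is that the moves in S3 are blocked and that the procedure terminates.

### 3.2. Convex objective functions

If $f$ is convex and $\epsilon>0$, the procedure is applied once, with

$$
q(x)=f(x)+\frac{\epsilon}{2R}\|x-x_0\|^2+\frac GR\max\{\|x-x_0\|-R,0\}^2,\tag{3.2}
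$$

$\mu=\epsilon/R$, $\ell=b-\frac12\delta e$, $\rho=\frac12\delta$, and $\Lambda=8GR/\delta$. For linear $f$, step S1 reduces to least-squares computations with $A_W$ and one scalar equation.

### 3.3. General objective functions

Let $\epsilon>0$, and let $K\ge8LGR/\epsilon^2$ be an integer. As in [9], the tolerance in use is expanded gradually. Set $\rho=\delta/(6K)$ and $\delta_k=\frac12\delta+3k\rho$, so that $\delta_K=\delta$.

Iteration $k$ starts from $x_k\in\mathcal F_{\delta_k}$ and applies the procedure with

$$
q(x)=\nabla f(x_k)^T(x-x_k)+\tfrac12L\|x-x_k\|^2,
$$

$\mu=L$, $\ell=b-(\delta_k+\rho)e$, and $\Lambda=12GR/\delta$. Each execution of S1 is now one linear system.

If $\|\nabla f(y)-A^T\pi\|\le\epsilon$, the method stops with $(y,W)$. Otherwise, $x_{k+1}$ is any point of $\mathcal F_{\delta_{k+1}}$ with $f(x_{k+1})\le f(y)$. It may be $y$ itself, or the result of a Newton linesearch from $y$ in the null space of $A_W$.

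### 3.4. Directions of negative curvature

Suppose that $\nabla^2f$ has Lipschitz constant $L_2>0$ on $\mathcal F_\delta$ and that a curvature tolerance $\epsilon_2>0$ is given. Set $\beta=\min\{\delta,\epsilon_2/L_2\}$ and $\nu=1/(6K)$.

Instead of stopping at $(y,W)$, let $C=\{i\notin W:a_i^Ty\le b_i+\delta\}$. We extend $W$ by a volume criterion, as in rank-revealing factorizations [11]. Starting from $V=\emptyset$, insert or remove single indices of $C$ as long as this increases

$$
\nu^{-2|V|}\det(A_UA_U^T),\qquad U=W\cup V,\tag{3.3}
$$

where an empty determinant is one. The final $U$ is also counted as a working set.

If

$$
d^T\nabla^2f(y)d\ge-\epsilon_2\|d\|^2\quad\text{whenever}\quad A_Ud=0,\tag{3.4}
$$

the method stops with $(y,U)$. Otherwise, choose a unit vector $d$ violating (3.4), with $\nabla f(y)^Td\le0$, and set $x_{k+1}=y+\beta d$.

## 4. Conditioning results for positive tolerances

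Two lemmas on the dual procedure lead to the bounds for (1.1). The first shows that all three steps respect the merit function $\phi$.

**LEMMA 4.1.** *Assume A2, and let a move in S1, S2, or S3 start at $\pi^0$. Then $\phi\le\phi(\pi^0)$ on the segment traversed and, in S3, on the whole ray. A move in S2 reduces $\phi$ by at least $\frac12\mu\rho^2$.*

*Proof.* For S1, let $\psi(\pi)=\phi(\pi)+\frac12\tau\|\pi-\pi^0\|^2$. This function is convex, with gradient $Ax(\pi)-\ell-\tau\pi^0$. Since $x(\hat\pi)=y$, the components of $\nabla\psi(\hat\pi)$ indexed by $W$ vanish. Thus $\hat\pi$ minimizes $\psi$ among vectors supported on $W$. On the segment from $\pi^0$ to $\hat\pi$ we obtain $\phi\le\psi\le\psi(\pi^0)=\phi(\pi^0)$.

In S2 we have $A_Wy\ge\ell_W$. Hence $j\notin W$, $\pi^0_j=0$, and the $j$th component of $\nabla\phi(\pi^0)$ is less than $-\rho$. By (3.1), increasing $\pi_j$ by $t$ changes $\phi$ by at most $-\rho t+t^2/(2\mu)$. This is nonpositive on $[0,\mu\rho]$ and equals $-\frac12\mu\rho^2$ at $t=\mu\rho$.

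For S3, apply (3.1) to $tw$ with $t\ge0$. ∎

Although $\phi$ may be unbounded below, a point with positive slack confines the multipliers to a bounded region.

**LEMMA 4.2.** *Assume A2. Suppose that $\bar x$, $s\ge\rho$, and $\Delta>0$ satisfy*

$$
A\bar x\ge\ell+se,\qquad q(\bar x)-\min q\le\Delta,\qquad \Lambda=3\Delta/s .
$$

*Then the dual procedure is well defined and executes S1 at most $1+4\Delta/(\mu\rho^2)$ times. Its output satisfies*

$$
Ay\ge\ell-\rho e,\qquad A_Wy\le\ell_W+\rho e,\qquad \nabla q(y)=A_W^T\pi_W,\qquad \pi\ge0 .\tag{4.1}
$$

*Proof.* Note that $\phi(0)=-\min q$. If $\pi\ge0$ and $\|\pi\|_1\le\Lambda$, then $\tau\|\pi\|_1\le\rho\le s$. Using $\bar x$ in the definition of $\phi$ gives

$$
\phi(\pi)\ge s\|\pi\|_1-q(\bar x)-\tfrac12\tau\|\pi\|_1^2\ge\phi(0)-\Delta+\tfrac12s\|\pi\|_1 .\tag{4.2}
$$

The right-hand side exceeds $\phi(0)$ when $\|\pi\|_1=\Lambda$. The multipliers follow a continuous path from zero in the nonnegative orthant, on which $\phi\le\phi(0)$ by Lemma 4.1. Hence $\|\pi\|_1<\Lambda$ throughout. In particular, every ray in S3 is blocked.

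By (4.2), the total reduction of $\phi$ is at most $\Delta$, so there are at most $2\Delta/(\mu\rho^2)$ additions. There are no more deletions than additions, and each execution of S1 but the last is followed by one or the other. This proves the count.

The second relation of (4.1) holds because every shift $\tau\pi_i$ used in S1 is at most $\tau\Lambda=\rho$. The others follow directly from S1 and S2. ∎

The convex case now requires only a choice of $\bar x$.

**THEOREM 4.3.** *Assume A1–A3, let $f$ be convex on $\mathbb R^n$, and let $0<\epsilon\le G$. The method of section 3.2 returns a $(\delta,\epsilon)$-stationary pair after at most $1+22GR^2/(\epsilon\delta^2)$ executions of S1. Every working set satisfies*

$$
\sigma(W)\ge\frac{\delta}{4R}\sqrt{\frac\epsilon G}.
$$

*Proof.* With $r=\|x-x_0\|$, convexity gives

$$
q(x)\ge f(x_0)-Gr+(G/R)\max\{r-R,0\}^2\ge q(x_0)-\tfrac54GR .
$$

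Lemma 4.2 therefore applies with $\bar x=x_0$, $s=\frac12\delta$, and $\Delta=\frac43GR$, and it yields the stated count.

By (4.1), $y\in\mathcal F_\delta$ and $A_Wy\le b_W$. Hence $\|y-x_0\|\le R$, the last term of (3.2) has zero gradient at $y$, and

$$
\|\nabla f(y)-A_W^T\pi_W\|=(\epsilon/R)\|y-x_0\|\le\epsilon .
$$

Finally, $\bar\sigma^2=\mu\rho/\Lambda=\epsilon\delta^2/(16GR^2)$. ∎

For general $f$ the tolerance is divided among the iterations. The resulting first-order bound does not involve $L$.

**THEOREM 4.4.** *Assume A1–A3, and let $0<\epsilon\le G$.*

(i) *With $K=\lceil8LGR/\epsilon^2\rceil$, the method of section 3.3 stops within $K$ iterations at a $(\delta,\epsilon)$-stationary pair. Every working set satisfies*

$$
\sigma(W)\ge\frac{\delta\epsilon}{26\,GR}.
$$

(ii) *Under the additional assumptions of section 3.4, let*

$$
K=\left\lceil\max\{8LGR/\epsilon^2,\ 3GR/(\epsilon_2\beta^2)\}\right\rceil .
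$$

*The method of that section stops within $K$ iterations at a $(\delta,\epsilon)$-stationary pair satisfying (3.4). Every working set has*

$$
\sigma\ge\frac{\delta}{18nK}\sqrt{\frac{L}{72KGR}} .
$$

*In both cases, an iteration executes S1 at most $1+288\,(KG/(L\delta))^2$ times.*

*Proof.* Let $k<K$ and $x_k\in\mathcal F_{\delta_k}$. Put $\theta=G/(LR)\le1$ and $\bar x=x_k+\theta(x_0-x_k)$. Then

$$
A\bar x\ge b-(1-\theta)\delta_ke\ge\ell+se,\qquad s=\tfrac12\theta\delta .
$$

Moreover, $\rho\le\delta\epsilon^2/(48LGR)\le s$. Since $\|\nabla q(\bar x)\|\le G+L\theta R=2G$, we have $q(\bar x)-\min q\le2G^2/L$. Lemma 4.2 applies with $\Delta=2G^2/L$, because $3\Delta/s=12GR/\delta$. It gives the count for S1 and shows that $y\in\mathcal F_{\delta_k+2\rho}$. Also,

$$
\bar\sigma^2=\frac{L\delta^2}{72KGR}.\tag{4.3}
$$

By (4.1), $A_Wy\le b_W-\delta_ke\le A_Wx_k$. With $p=y-x_k$, this implies

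$$
\nabla f(x_k)^Tp+L\|p\|^2=\pi_W^TA_Wp\le0,
$$

so that $f(y)\le f(x_k)-\frac12L\|p\|^2$. Further,

$$
\|\nabla f(y)-A^T\pi\|=\|\nabla f(y)-\nabla f(x_k)-Lp\|\le2L\|p\| .
$$

If the stopping test of section 3.3 holds, $(y,W)$ satisfies (2.1). If it fails, $f$ is reduced by more than $\epsilon^2/(8L)\ge GR/K$. Since $f\ge f(x_0)-GR$ on $\mathcal F_\delta$, this cannot happen $K$ times. In case (i), $8LGR/\epsilon^2\ge8$ implies $K\le9LGR/\epsilon^2$, and (4.3) gives the bound.

For (ii), adding a row multiplies a Gram determinant by the squared distance of that row from the span of the others. The local maximality of (3.3) therefore has two consequences. Each $a_i$ with $i\in C$ is within distance $\nu$ of the row space of $A_U$. Each $a_i$ with $i\in V$ is at distance at least $\nu$ from the span of the other rows of $A_U$.

The first consequence gives $|\beta a_i^Td|\le\beta\nu\le\rho$ for $i\in C\cup W$. All other constraints have slack greater than $\delta\ge\beta$ at $y$. Thus $y+\beta d\in\mathcal F_{\delta_{k+1}}$, and

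$$
f(y+\beta d)<f(y)-\tfrac12\epsilon_2\beta^2+\tfrac16L_2\beta^3\le f(x_k)-GR/K .
$$

Termination follows as before. The pair $(y,U)$ satisfies (2.1) with zero multipliers on $V$.

To bound $\sigma(U)$, let $r=\|A_U^Tw\|$. The second consequence gives $|w_i|\le r/\nu$ for $i\in V$. Hence $\|w_V\|_1\le nr/\nu$ and $\bar\sigma\|w_W\|\le r+nr/\nu$. Assumptions A2 and A3 imply $\delta\le R$, so $\bar\sigma\le1$ by (4.3). Thus $\|w\|\le3nr/(\nu\bar\sigma)$, which gives $\sigma(U)\ge\bar\sigma/(18nK)$. ∎

## 5. Conditioning without an optimality tolerance

The preceding bounds vanish with $\epsilon$. We now show that one random shift of $b$ controls all active sets at once, whatever the objective function. The idea is related to the removal of slivers from Delaunay triangulations by perturbing weights; see Cheng et al. [2].

Fix $\zeta\in(0,1)$, and let $\xi_1,\dots,\xi_m$ be independent exponential random variables of mean one. Define

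$$
\eta=\frac{\delta}{2\ln(4m/\zeta)},\qquad \omega_i=\tfrac12\delta+\eta\ln\xi_i,\qquad \mathcal P=\{x:Ax\ge b-\omega\}.
$$

Let $\mathcal B$ be the ball of radius $R$ about $x_0$. A *basis* is an index set $W$ of $n$ independent rows, and its *point* is the solution of $A_Wx=b_W-\omega_W$. The next lemma counts ill-conditioned bases by an integral of the Kac–Rice type.

**LEMMA 5.1.** *Assume A2, and let $t>0$. The expected number of bases with $\sigma(W)<t$ whose points lie in $\mathcal P\cap\mathcal B$ is at most $t\sqrt n\,(7R/\eta)^{(n+1)/2}$.*

*Proof.* Translate so that $x_0=0$. Define

$$
u_i(x)=\exp\frac{b_i-a_i^Tx-\delta/2}{\eta},\qquad S=\sum_iu_i,\qquad Q=\sum_iu_ia_ia_i^T=\eta^2\nabla^2S,
$$

and write $u^W=\prod_{i\in W}u_i$. The shifted constraint $i$ holds at $x$ exactly when $\xi_i\ge u_i(x)$. Changing variables from $\xi_W$ to the point of $W$ shows that this point lies in $\mathcal P\cap\mathcal B$ with probability

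$$
\eta^{-n}\int_{\mathcal B}\exp(-S)\,|\det A_W|\,u^W\,dx .\tag{5.1}
$$

Let $E(\cdot)$ denote the elementary symmetric function of degree $n-1$ in the eigenvalues of a matrix. For a basis with $\sigma(W)<t$,

$$
(\det A_W)^2\le t^2E(A_WA_W^T)=t^2\sum_{J\subset W,\ |J|=n-1}\det(A_JA_J^T).
$$

The Cauchy–Binet formula gives $\sum_{|J|=n-1}\det(A_JA_J^T)u^J=E(Q)$. Summing over the bases in question, we obtain

$$
\sum_W(\det A_W)^2u^W\le t^2S\,E(Q),\qquad \sum_Wu^W\le S^n/n! .
$$

We now sum (5.1) and apply the Cauchy–Schwarz inequality, first to the sum and then to the integral. The expected number is at most

$$
t\eta^{-n}\left(\int_{\mathcal B}\exp(-S)\frac{S^{n+1}}{n!}\,dx\right)^{1/2}\left(\int_{\mathcal B}\exp(-S)E(Q)\,dx\right)^{1/2}.\tag{5.2}
$$

The first integral is at most $(n+1)v_nR^n$, where $v_n$ is the volume of the unit ball.

For the second, consider $\Phi(x)=x+R\eta\nabla S(x)$. This map is injective, being the gradient of a strictly convex function. Its Jacobian determinant satisfies

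$$
\det(I+(R/\eta)Q)\ge(R/\eta)^{n-1}E(Q).
$$

On $\mathcal B$ we have $\|\Phi\|\le R(1+S)$. The substitution $z=\Phi(x)$ therefore bounds the second integral by

$$
(\eta/R)^{n-1}\int_{\mathbb R^n}\exp(1-\|z\|/R)\,dz\le3\,n!\,v_nR\,\eta^{n-1}.
$$

From $v_n=\Gamma(\frac12)^n/\Gamma(\frac n2+1)$ and $n!\le2^n\Gamma(\frac n2+1)^2$ we get $n!\,v_n^2\le7^n$. Substitution in (5.2), with $3(n+1)\le7n$, completes the proof. ∎

**THEOREM 5.2.** *Assume A2 and A3. With probability at least $1-\zeta$, we have $0\le\omega\le\delta e$ and, at every point of $\mathcal P$, the set $W$ of active shifted constraints satisfies*

$$
\sigma(W)\ge\frac{\zeta}{2\sqrt n}\left(\frac{\delta}{14R\ln(4m/\zeta)}\right)^{(n+1)/2}.\tag{5.3}
$$

*Proof.* Put $r=4m/\zeta$. The condition $0\le\omega_i\le\delta$ is equivalent to $1/r\le\xi_i\le r$, which fails with probability at most $1/r+\exp(-r)\le2/r$. It therefore holds for all $i$ with probability at least $1-\zeta/2$. In that event, $\mathcal P$ is a nonempty polytope in $\mathcal B$.

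By Lemma 5.1, the probability that some basis with point in $\mathcal P\cap\mathcal B$ violates (5.3) is at most $\zeta/2$. Almost surely no dependent rows are simultaneously active, since this would impose a nontrivial affine equation on $\omega$. The active set at each vertex is then a basis, and every other active set is contained in that of a vertex. ∎

Forsgren and Murray [7, Theorem 4.6] prove that the limit points of their method satisfy the second-order necessary conditions whenever $f\in C^2$, the initial level set is compact, and active constraints are independent. Under A1–A3, the shifted problem has these properties with probability at least $1-\zeta$. Their method can then be applied to it unchanged, and all its working sets obey (5.3).

## 6. Limits on the attainable conditioning

A single family of problems gives all three upper bounds. It composes sawtooth maps, a device also used by Telgarsky [16] for neural networks. Here the teeth are deep enough to survive any use of the tolerance.

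Let $N\ge1$ and $M\ge2$ be integers, put $h=1/M$, and let $0<\delta\le h^2/16$. There are $n=2N+2$ variables $y_0,z_0,\dots,y_N,z_N$. Before being scaled to unit length, the constraints are

$$
2\delta z_0+y_0\ge0,\qquad 2\delta z_0-y_0\ge0,\tag{6.1a}
$$

$$
y_k-2jh\,z_{k-1}-(-1)^jh^2z_k\ge-(jh)^2\qquad(1\le k\le N,\ |j|\le M),\tag{6.1b}
$$

$$
-1\le z_k\le1\quad(0\le k\le N),\qquad y_k\le2\quad(1\le k\le N).\tag{6.1c}
$$

Here $j$ is an integer, and we label (6.1b) by $(k,j)$. A tolerance $\delta$ after scaling amounts to at most $\frac32\delta$ in (6.1a) and $3\delta$ in (6.1b).

For $\chi\in\{0,1\}$, the objective function is

$$
f=z_0+\sum_{k=1}^Nc_k\,(y_k-\chi z_{k-1}^2),\qquad c_k=\frac14\left(\frac{h^2}{2D}\right)^{k-1},
$$

where $D=2$ if $\chi=0$ and $D=4h$ if $\chi=1$.

The point with $y_1=\dots=y_N=1$ and all other variables zero is feasible. On $\mathcal F_\delta$, every coordinate differs from its value at this point by at most two, as follows from (6.1a), (6.1c), and the constraints $(k,0)$. Since also $c_{k+1}\le c_k/16$, we may take $R=2\sqrt n$, $G=2$, and $L=\frac12$.

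The first lemma locates the points at which a constraint $(k,j)$ can belong to a working set.

**LEMMA 6.1.** *If $(x,W)$ is $(\delta,\epsilon)$-stationary for this problem and $(k,j)\in W$, then*

$$
(-1)^jz_k\ge-\tfrac34,\qquad |z_{k-1}-jh|\le2h,\qquad y_k<\tfrac32 .
$$

*Proof.* Write $z=z_{k-1}$. Since $|z|\le1+\delta$, there is an index $j'$ of parity opposite to that of $j$ with $|j'|\le M$ and $|z-j'h|\le h+\delta$. The conditions (2.1) for $(k,j')$ and $(k,j)$ give

$$
z^2-(h+\delta)^2-(-1)^jh^2z_k-3\delta\ \le\ y_k\ \le\ z^2-(z-jh)^2+(-1)^jh^2z_k+3\delta .
$$

As $(h+\delta)^2+6\delta\le h^2+8\delta\le\frac32h^2$, it follows that

$$
(z-jh)^2\le h^2\left(\tfrac32+2(-1)^jz_k\right).
$$

Together with $|z_k|\le1+\delta$, this proves the first two claims. The third follows from the upper bound on $y_k$, because $h\le\frac12$ and $\delta\le\frac1{64}$. ∎

Stationarity now forces a constraint of each parity into the working set at every stage.

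**LEMMA 6.2.** *If $0\le\epsilon\le h^2c_N/16$, every $(\delta,\epsilon)$-stationary pair for this problem has $\sigma(W)\le3\delta M^{-N}$.*

*Proof.* Let $\lambda_\pm$ and $\lambda_{kj}$ be the multipliers of the unscaled constraints (6.1a) and (6.1b), taken as zero outside $W$. Let $\gamma_k$ be the multiplier of $z_k\ge-1$ minus that of $z_k\le1$. Each component of the stationarity equation holds to within $\epsilon$.

For $k\ge1$, the $y_k$-component gives $\sum_j\lambda_{kj}\ge c_k-\epsilon>0$. Thus some $(k,j)$ is in $W$, and Lemma 6.1 excludes the bound $y_k\le2$ from $W$. Consequently,

$$
\Big|\sum_j\lambda_{kj}-c_k\Big|\le\epsilon .\tag{6.2}
$$

Define $t_N=0$ and

$$
t_k=2\sum_jjh\,\lambda_{k+1,j}-2\chi c_{k+1}z_k\qquad(0\le k<N).
$$

We claim that

$$
|t_k|\le Dc_{k+1}+5\epsilon\qquad(0\le k<N).\tag{6.3}
$$

For $\chi=0$, this follows from $|jh|\le1$ and (6.2). For $\chi=1$, it follows from Lemma 6.1 and (6.2) on writing

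$$
t_k=2\sum_j(jh-z_k)\lambda_{k+1,j}+2z_k\Big(\sum_j\lambda_{k+1,j}-c_{k+1}\Big).
$$

In particular, $|t_k|\le\frac12h^2c_k+5\epsilon$ for $1\le k\le N$.

For $k\ge1$, the $z_k$-component reads

$$
\Big|\gamma_k-h^2\sum_j(-1)^j\lambda_{kj}-t_k\Big|\le\epsilon .
$$

If all $j$ with $(k,j)\in W$ had the same parity, we would obtain

$$
(-1)^j\gamma_k\ge\tfrac12h^2c_k-7\epsilon>0 .
$$

The bound $(-1)^jz_k\ge-1$ would then be in $W$, so that $(-1)^jz_k\le-1+\delta$, contrary to Lemma 6.1. Hence $W$ contains $(k,j_k)$ and $(k,j_k')$ with $j_k$ even and $j_k'$ odd.

Adding the relaxed constraints (6.1a) gives $z_0\ge-\frac34$, so $\gamma_0\le0$. Since $Dc_1\le\frac12$ and $\epsilon\le\frac1{256}$, the $z_0$- and $y_0$-components and (6.3) give

$$
2\delta(\lambda_++\lambda_-)\ge1+t_0-\epsilon\ge\tfrac14,\qquad |\lambda_+-\lambda_-|\le\epsilon .
$$

Both multipliers are therefore positive. We have identified $n$ members of $W$, and there are no others because $\sigma(W)>0$.

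Define a vector $p$ by $p_{z_0}=1$, $p_{y_0}=0$, and the requirement that it be orthogonal to the $2N$ rows (6.1b) in $W$. Subtracting the two equations of stage $k$ yields

$$
p_{z_k}=(j_k'-j_k)M\,p_{z_{k-1}} .
$$

Thus $\|p\|\ge M^N$, whereas $\|A_Wp\|\le2\sqrt2\,\delta$. Since $A_W$ is square, the result follows. ∎

It remains to choose $M$.

**THEOREM 6.3.** *Let $N\ge1$, $n=2N+2$, and $\delta>0$. In each case below there is a problem satisfying A1–A3, with $G=2$, $L=\frac12$, $R=2\sqrt n$, and at most three nonzeros in each row of $A$, for which every $(\delta,\epsilon)$-stationary pair obeys the stated bound.*

(i) *If $(4\delta)^N\le16\epsilon\le16^{-N}$, then $f$ is linear and $\sigma(W)\le12\cdot4^N\,\delta\epsilon^{1/2}$.*

(ii) *If $\delta^{(N+1)/2}\le\epsilon\le16^{-(N+1)}$, then $f$ is a concave quadratic and $\sigma(W)\le3\cdot16^N\,\delta\epsilon^{1-2/n}$.*

(iii) *If $\epsilon=0$ and $\delta\le\frac1{64}$, then $f$ is linear, $m=O(n\delta^{-1/2})$, and $\sigma(W)\le(64\delta)^{(n+2)/4}$.*

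*Proof.* The threshold in Lemma 6.2 is $(2M)^{-2N}/16$ for $\chi=0$ and $(8M)^{-(N+1)}$ for $\chi=1$. In the three cases, take $\chi=0,1,0$ and let $M$ be the integer part of

$$
\tfrac12(16\epsilon)^{-1/(2N)},\qquad \tfrac18\epsilon^{-1/(N+1)},\qquad \tfrac14\delta^{-1/2},
$$

respectively. The hypotheses ensure that $M\ge2$, that $\delta\le1/(16M^2)$, and that $\epsilon$ does not exceed the threshold. Since $M$ is at least half the displayed number, Lemma 6.2 gives the bounds. ∎

Let $\epsilon=\delta^a$ with $a>0$ fixed, and let $\delta\to0$. Part (i), with any $N>a$, shows that Theorem 4.3 is sharp up to a factor depending only on $a$. For $a=1$, four variables suffice. Part (ii), with $N$ large, shows that the exponent $1+a$ in Theorem 4.4(i) cannot be replaced by a smaller one valid in all dimensions, even if the constant may depend on $n$, $G$, $L$, and $R$.

## 7. Discussion

Under A1–A3, a feasibility tolerance does allow the conditioning of the working sets to be bounded regardless of the near dependencies in $A$. If stationarity must hold exactly, the worst-case condition number is nevertheless exponential in $n$. An optimality tolerance makes the bound on the smallest singular value independent of the dimension. For example, if $f$ is convex, $G=R=1$, and $\delta=\epsilon=10^{-6}$, Theorem 4.3 gives $1/\sigma(W)\le4\cdot10^9$ throughout the run.

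Some questions are not settled here. For $\epsilon=0$ and $m$ polynomial in $1/\delta$, the exponent of $\delta$ has been located only between $(n+2)/4$ and $(n+1)/2$, for even $n\ge4$. The second-order bound of Theorem 4.4(ii) and the iteration counts are not claimed to be sharp. Finally, the method of section 3.3 uses a subiteration, and step S3 may delete a constraint whose multiplier was positive. We do not know whether a primal method that deletes only on negative multipliers, as in [7], can attain the same bounds.

## REFERENCES

[1] E. Bach, A. E. Black, S. Huiberts, and S. Kafer, *Beyond smoothed analysis: Analyzing the simplex method by-the-book*, arXiv:2510.21613, 2025.

[2] S.-W. Cheng, T. K. Dey, H. Edelsbrunner, M. A. Facello, and S.-H. Teng, *Sliver exudation*, J. ACM, 47 (2000), pp. 883–904.

[3] D. Dadush and N. Hähnle, *On the shadow simplex method for curved polyhedra*, Discrete Comput. Geom., 56 (2016), pp. 882–909.

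[4] J. Dunagan, D. A. Spielman, and S.-H. Teng, *Smoothed analysis of condition numbers and complexity implications for linear programming*, Math. Prog., 126 (2011), pp. 315–350.

[5] F. Eisenbrand and S. Vempala, *Geometric random edge*, Math. Prog., 164 (2017), pp. 325–339.

[6] J. Fan and J. Lv, *Nonconcave penalized likelihood with NP-dimensionality*, IEEE Trans. Inform. Theory, 57 (2011), pp. 5467–5484.

[7] A. Forsgren and W. Murray, *Newton methods for large-scale linear inequality-constrained minimization*, SIAM J. Optim., 7 (1997), pp. 162–176.

[8] M. P. Friedlander and D. Orban, *A primal–dual regularized interior-point method for convex quadratic programs*, Math. Prog. Comput., 4 (2012), pp. 71–107.

[9] P. E. Gill, W. Murray, M. A. Saunders, and M. H. Wright, *A practical anti-cycling procedure for linearly constrained optimization*, Math. Prog., 45 (1989), pp. 437–474.

[10] D. Goldfarb and A. Idnani, *A numerically stable dual method for solving strictly convex quadratic programs*, Math. Prog., 27 (1983), pp. 1–33.

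[11] M. Gu and S. C. Eisenstat, *Efficient algorithms for computing a strong rank-revealing QR factorization*, SIAM J. Sci. Comput., 17 (1996), pp. 848–869.

[12] P. M. J. Harris, *Pivot selection methods of the Devex LP code*, Math. Prog., 5 (1973), pp. 1–28.

[13] J. A. Kelner and D. A. Spielman, *A randomized polynomial-time simplex algorithm for linear programming*, in Proc. 38th ACM Symposium on Theory of Computing, 2006, pp. 51–60.

[14] R. T. Rockafellar and R. J-B Wets, *Variational Analysis*, Springer-Verlag, Berlin, 1998.

[15] D. A. Spielman and S.-H. Teng, *Smoothed analysis of termination of linear programming algorithms*, Math. Prog., 97 (2003), pp. 375–404.

[16] M. Telgarsky, *Benefits of depth in neural networks*, in Proc. 29th Conference on Learning Theory, 2016, pp. 1517–1539.

[17] C.-H. Zhang, *Nearly unbiased variable selection under minimax concave penalty*, Ann. Statist., 38 (2010), pp. 894–942.
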